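# A Short Convergence Proof for the SPAR-Storage Algorithm on Storage Problems with a Fixed Grid of Breakpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Nascimento and Powell that the SPAR-Storage algorithm almost surely learns the optimal slopes next to every state that it visits infinitely often. The setting is theirs: a finite horizon, finite Markovian information, the usual stepsize conditions, and single-period linear programs whose breakpoints and chosen storage levels lie on a fixed grid. Their theorem also assumes a technical condition on the iterates, which we show is unnecessary in this setting. The proof consists of two elementary deterministic lemmas, the martingale convergence theorem and a backward induction. It also shows that, almost surely, all but finitely many of the algorithm's decisions are exactly optimal.

---

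We consider a sequence of linear programs, one for each time period, that are coupled through the contents of a single storage device. The leading example is the dispatch of electric power in the presence of a reservoir. Decisions may have thousands of components, but the value of stored energy is a concave function of one variable. The SPAR-Storage algorithm of Nascimento and Powell (2012), cited below as NP, estimates the slopes of this function. It acts greedily, updates the two slopes next to the storage level that it reaches, and then restores concavity.

Theorem 1 of NP asserts that these slopes converge to their optimal values at every state visited infinitely often. There are two obstacles. Observations are biased, because they are computed from next-period estimates that may stay wrong forever on much of their domain. In addition, the step that restores concavity can overwrite what has been learned. NP deal with the first obstacle by assuming inequalities on the iterates, their (28)–(29). The journal version (Nascimento and Powell, 2013) is also stated subject to a technical condition.

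Concavity-preserving updates with unbiased observations were analyzed by Topaloglu and Powell (2003) and Powell et al. (2004). NP adapt the multistage argument of Nascimento and Powell (2009), which encloses the iterates in shrinking envelopes in the manner of Tsitsiklis (1994) and Bertsekas and Tsitsiklis (1996). Jiang and Powell (2015) use the same technique for monotone value functions, assuming that all states are explored. Kunnumkal and Topaloglu (2010) study max-norm projections, and Liang et al. (2026) obtain regret bounds for other algorithms that do not explore. The argument of NP is the only proof of their theorem that we know.

Our main observation is that the bias of a sample slope is controlled by just two slopes of the next period, and the algorithm is about to update precisely those two. Convergence in one period therefore removes the bias in the preceding period. This replaces both the envelopes and the technical condition. The concavity step then reduces to one scalar inequality.

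Several ingredients have antecedents. Lemma 1 is a quantitative form of the familiar principle that the sensitivity of a convex program is determined locally (see Bonnans and Shapiro, 2000). NP use this locality for decisions, but not for the bias. Passing a one-sided bound from one slope to another is the idea of their Lemma 3. Treating later-period errors as a vanishing bias follows Kunnumkal and Topaloglu (2008). Measuring noise at the optimum appears in Wainwright (2019), and absorbing it into a tail sum is standard (Kushner and Yin, 2003). The only result of substance that the proof imports is the martingale convergence theorem.

Sections 1–3 describe the model, the optimal slopes and the algorithm. Section 4 contains the convergence results, and Section 5 summarizes them. The deferred proofs are given in full in the appendix.

## 1 The model

Time runs over $t=0,\dots,T$, and $\gamma\in[0,1]$ is a discount factor. The information $W_t$ is an exogenous Markov chain with finitely many states. Storage lies in $[0,B]$ for an integer $B\ge1$, in units that make the grid spacing equal to one.

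Suppose that the previous period leaves $R$ in storage and that $W_t=w$. After an inflow $\hat R_t(w)$, a decision vector $x$ earns $c_t(w)x$ and produces the post-decision level

$$f_t(R,w,x)=R+\hat R_t(w)+A^Sx .$$

The feasible set $\mathcal X_t(R,w)$ is given by

$$A_tx=b_t\big(R+\hat R_t(w),w\big),\qquad 0\le x\le u_t(w),\qquad 0\le f_t(R,w,x)\le B,$$

where $b_t$ is affine in its first argument. For fixed $t$ and $w$, the feasible pairs $(R,x)$ form a polytope. The objective is the expected discounted sum of the earnings.

For $v\in\mathbb R^B$, let $V_v$ be the continuous function on $[0,B]$ with $V_v(0)=0$ and slope $v(r)$ on $[r-1,r]$. Define

$$
\begin{aligned}
Q_t(v,R,w,x)&=c_t(w)x+\gamma V_v\big(f_t(R,w,x)\big),\\
F_t(v,R,w)&=\max_{x\in\mathcal X_t(R,w)}Q_t(v,R,w,x),\\
\Delta F_t(v,r,w)&=F_t(v,r,w)-F_t(v,r-1,w),\qquad r=1,\dots,B.
\end{aligned}
$$

If $v$ is nonincreasing, then $Q_t$ is jointly concave in $(R,x)$. Hence $F_t$ is concave in $R$, and $\Delta F_t$ is nonincreasing in $r$.

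We assume the following for every $t$, every $w$ and every nonincreasing $v$.

- **(A1)** The set $\mathcal X_t(R,w)$ is nonempty for $R\in[0,B]$.
- **(A2)** For integer $R$, the solver returns a maximizer of $Q_t(v,R,w,\cdot)$ whose post-decision level is an integer.
- **(A3)** The function $F_t(v,\cdot,w)$ is affine between consecutive integers.

NP rely on these properties throughout; see their Section 1 and the paragraphs after their equation (10). We list them as assumptions because an arbitrary linear program need not have them.

Properties (A2) and (A3) hold for network flow problems with integer data, solved at extreme points, in which the incoming and outgoing storage are arc flows. To see this, split the outgoing arc into $B$ unit arcs and confine $R$ to $[k,k+1]$. The resulting polytope has integer vertices, which gives (A2). Every feasible flow is also a mixture of flows with $R=k$ and $R=k+1$. Thus $F_t$ cannot exceed its chord, and concavity gives (A3).

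## 2 The Optimal Slopes

The optimal post-decision value functions satisfy $V_T^x=0$ and

$$V_t^x(R,w)=\mathbb E\Big[\max_{x\in\mathcal X_{t+1}(R,W_{t+1})}\big\{c_{t+1}(W_{t+1})x+\gamma V^x_{t+1}\big(f_{t+1}(R,W_{t+1},x),W_{t+1}\big)\big\}\,\Big|\,W_t=w\Big].$$

For an array of slopes, $v_t(w)$ denotes the vector $(v_t(r,w))_{r=1}^B$. Define $v^*$ by $v_T^*=0$ and

$$v_t^*(r,w)=\mathbb E\big[\Delta F_{t+1}\big(v^*_{t+1}(W_{t+1}),r,W_{t+1}\big)\,\big|\,W_t=w\big].\tag{1}$$

This is equation (11) of NP. Under (A1), backward induction and the concavity of $F_{t+1}$ show that each $v_t^*(w)$ is nonincreasing.

**Proposition 1.** *Under (A1) and (A3), $V_t^x(\cdot,w)$ differs from $V_{v_t^*(w)}$ by a constant.*

**Proof.** This is clear for $t=T$. If it holds for $t+1$, then $V_t^x(\cdot,w)$ is a constant plus the conditional mean of $F_{t+1}(v^*_{t+1}(W_{t+1}),\cdot,W_{t+1})$. By (A3), this mean is affine between integers, and its slopes are given by (1). ∎

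## 3 The SPAR-Storage Algorithm

The slopes adjacent to an integer level $y$ have indices

$$J(y)=\{y,y+1\}\cap\{1,\dots,B\}.$$

We write $y_t^n$ for the post-decision level at time $t$ of iteration $n$, which NP call $R_t^{x,n}$. The pair $(r,w)$ is *active* at $(n,t)$ if $w=W_t^n$ and $r\in J(y_t^n)$. It is *recurrent* at time $t$ if it is active for infinitely many $n$.

> **Step 0.** Fix nonincreasing vectors $\bar v_t^0(w)$ and an integer starting level $y_{-1}^n=\bar r\in[0,B]$. Keep $\bar v_T^n=0$ throughout. Repeat Steps 1–4 for $n=1,2,\dots$ and, within each iteration, for $t=0,\dots,T$. Omit Steps 2–4 when $t=T$.
>
> **Step 1.** Given $W_t^n$, let the solver return a maximizer $x_t^n$ of $Q_t(\bar v_t^{n-1}(W_t^n),y_{t-1}^n,W_t^n,\cdot)$. Set $y_t^n=f_t(y_{t-1}^n,W_t^n,x_t^n)$.
>
> **Step 2.** Choose $\alpha_t^n\in[0,1]$. Let $\bar\alpha_t^n(r,w)$ equal $\alpha_t^n$ at active pairs and $0$ elsewhere. Then observe $W_{t+1}^n$ and form the sample slopes
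> $$\hat v_{t+1}^n(r)=\Delta F_{t+1}\big(\bar v_{t+1}^{n-1}(W_{t+1}^n),r,W_{t+1}^n\big).$$
>
> **Step 3.** Set
> $$z_t^n(r,w)=\big(1-\bar\alpha_t^n(r,w)\big)\bar v_t^{n-1}(r,w)+\bar\alpha_t^n(r,w)\,\hat v_{t+1}^n(r).$$
>
> **Step 4.** With $j^-=\min J(y_t^n)$ and $j^+=\max J(y_t^n)$, apply the projection
> $$\bar v_t^n(r,w)=\begin{cases}\max\{z_t^n(r,w),z_t^n(j^-,w)\},& w=W_t^n,\ r<j^-,\\ \min\{z_t^n(r,w),z_t^n(j^+,w)\},& w=W_t^n,\ r>j^+,\\ z_t^n(r,w),&\text{otherwise.}\end{cases}$$

The active slopes stay in order in Step 3, because they share a stepsize and their samples are in order. Step 4 therefore returns nonincreasing vectors.

Let $\mathcal F_t^n$ contain everything observed or chosen in earlier iterations and through time $t$ of iteration $n$. It includes $x_t^n$ and $\alpha_t^n$, but not $W_{t+1}^n$. Given $\mathcal F_t^n$, the sample $W_{t+1}^n$ follows the transition law of the chain from $W_t^n$.

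The stepsize condition is that, almost surely, every pair $(r,w)$ that is recurrent at a time $t<T$ satisfies

$$\sum_n\bar\alpha_t^n(r,w)=\infty,\qquad \sum_n\bar\alpha_t^n(r,w)^2<\infty.\tag{2}$$

These are conditions (17)–(18) of NP, who display them for the left slope of a state and use them for both slopes in their Lemma 1. They hold, for instance, when $\alpha_t^n$ is the reciprocal of the number of visits to the current post-decision state.

## 4 Convergence Analysis

The sequence $(y_t^n,W_t^n)$ takes finitely many values, so its accumulation points are the states visited infinitely often. The slopes adjacent to these states correspond exactly to the recurrent pairs. Our goal is to show that the estimates at those pairs converge to $v^*$.

### 4.1 Outline of the Proof

We write each sample slope as the optimal slope plus noise plus bias. The noise, weighted by the stepsizes, has a convergent sum. Lemma 1 bounds the bias at time $t$ by the error in the active slopes at time $t+1$. Lemma 2 shows that the recurrent slopes converge once the bias vanishes. Table 1 compares this plan with the original one.

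| Task | NP | This paper |
|---|---|---|
| Bias | Envelopes, order properties of an operator, technical condition | Lemma 1 |
| Noise | Two auxiliary stochastic recursions | One convergent series |
| Projection | Separate arguments for two classes of states | One inequality, in Lemma 2 |
| Inductions | Time, envelope index, iteration, level | Time, level |
| Decisions | Subdifferentials and normal cones | Lemma 1 again |

*Table 1: Ingredients of the two proofs.*

### 4.2 Technical Preliminaries

A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum (Williams, 1991, Section 12.13). Fix $t<T$ and $(r,w)$. Suppose that the variables $\xi^n$ are uniformly bounded and $\mathcal F_{t+1}^n$-measurable, with $\mathbb E[\xi^n\mid\mathcal F_t^n]=0$. Then

$$\sum_n\bar\alpha_t^n(r,w)\,\xi^n\quad\text{converges almost surely.}\tag{3}$$

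Indeed, the partial sums form a martingale for $(\mathcal F_t^{n+1})_n$, with conditional variances at most a constant times $\bar\alpha_t^n(r,w)^2$. These are summable by (2) if the pair is recurrent, and are eventually zero otherwise.

We measure the error in the active slopes by

$$\delta_t^n=\max_{r\in J(y_t^n)}\big|\bar v_t^{n-1}(r,W_t^n)-v_t^*(r,W_t^n)\big|.$$

There are finitely many pairs, so for large $n$ every active pair is recurrent. Consequently, on every sample path,

$$\bar v_t^n\to v_t^*\text{ at all recurrent pairs}\quad\Longrightarrow\quad\delta_t^n\to0.\tag{4}$$

### 4.3 Convergence of the Slopes

The two lemmas and the theorem are proved in the appendix. In the first lemma, $t$ and $w$ are fixed and omitted from the notation.

**Lemma 1.** *Assume (A1) and (A3). Let $v$ and $\tilde v$ be nonincreasing, and let $R\in\{0,\dots,B\}$. Let $x$ be a maximizer of $Q(v,R,\cdot)$ whose post-decision level $y$ is an integer, and put $\delta=\max_{r\in J(y)}|v(r)-\tilde v(r)|$. Then*

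$$F(\tilde v,R)-Q(\tilde v,R,x)\le B\delta,\tag{5}$$

$$|\Delta F(v,r)-\Delta F(\tilde v,r)|\le 2B^2\delta\qquad\text{for } r\in J(R).\tag{6}$$

Thus errors in the slopes that are not adjacent to $y$ play no role, however large they are.

**Lemma 2.** *Assume (A1) and (A2). Fix $t<T$, $w$, and a sample path satisfying (2). Suppose that for each recurrent pair $(r,w)$ we can write*

$$\hat v_{t+1}^n(r)=v_t^*(r,w)+\xi^n(r)+\beta^n(r)$$

*at the iterations where the pair is active, in such a way that $\sum_n\bar\alpha_t^n(r,w)\xi^n(r)$ converges and $\beta^n(r)\to0$ along those iterations. Then $\bar v_t^n(r,w)\to v_t^*(r,w)$ for each recurrent pair $(r,w)$.*

Thus the projection does no harm in the limit. Together the lemmas give the main result.

**Theorem 1.** *Assume (A1)–(A3) and the stepsize condition (2). With probability one, for every $t=0,\dots,T$ and every accumulation point $(y,w)$ of $(y_t^n,W_t^n)_{n\ge1}$,*

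$$\bar v_t^n(r,w)\longrightarrow v_t^*(r,w)\qquad\text{for all } r\in J(y).$$

This is Theorem 1 of NP with their technical condition deleted. For completeness, we show that if their condition is kept, convergence to the slopes (1) follows from Lemma 2 without using (A3).

Let $(Hv)_t(r,w)$ be the right side of (1) with $v$ in place of $v^*$. The envelopes of NP vanish at time $T$. For $t<T$, they start from $L_t^0=v_t^*-\kappa$ and $U_t^0=v_t^*+\kappa$, where $\kappa>0$ is a constant, and follow

$$L^{k+1}=\tfrac12(L^k+HL^k),\qquad U^{k+1}=\tfrac12(U^k+HU^k).$$

We read their condition at the post-decision level, where they apply it. It requires that, almost surely, for each $k$ and $t<T$ and all large $n$,

$$(HL^k)_t\le(H\bar v^{n-1})_t\le(HU^k)_t\quad\text{at the active pairs.}\tag{7}$$

**Proposition 2.** *With $v^*$ defined by (1), the conclusion of Theorem 1 also holds under (A1), (A2), (2) and (7).*

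One cannot omit both (A3) and (7). Consider a deterministic problem with $T=B=2$ and $\gamma=1$, starting from empty storage and zero slopes. Period 0 leaves storage unchanged. Period 1 may move from $R$ to any level in $[0,\min\{2R,2\}]$ at no cost. Period 2 sells the contents at price 1. Then $v_1^*=(1,1)$ and $v_0^*(1)=2$. The algorithm stays at level 0, so $\bar v_1^n\to(1,0)$ and $\bar v_0^n(1)\to1$. Here (A3) fails, because $F_1((1,0),\cdot)$ has a kink at $1/2$.

### 4.4 Optimality of the Decisions

The next result strengthens Proposition 4.1 of NP, which concerns only accumulation points.

**Proposition 3.** *Under the assumptions of Theorem 1, almost surely, for all large $n$ and all $t$, the decision $x_t^n$ maximizes $Q_t(v_t^*(W_t^n),y_{t-1}^n,W_t^n,\cdot)$. In particular, if $(R,w,x)$ is an accumulation point of $(y_{t-1}^n,W_t^n,x_t^n)$, then $x$ is an optimal decision at $(R,w)$.*

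**Proof.** By (5), $x_t^n$ falls short of the maximum by at most $B\delta_t^n$. This tends to zero by Theorem 1 and (4).

Among the feasible decisions leading to $y_t^n$, the decision $x_t^n$ has the largest immediate earnings. Its shortfall is therefore a function of $(y_{t-1}^n,W_t^n,y_t^n)$. Since it takes finitely many values, it is eventually zero. The last assertion follows because there are finitely many states and each has a closed set of optimal decisions. ∎

## 5 Summary

For finite-horizon storage problems satisfying (A1)–(A3), the stepsize condition alone ensures that SPAR-Storage almost surely learns the recurrent slopes and eventually takes only optimal decisions. Concavity is used in two ways. Together with the grid, it makes each sample slope depend essentially on the slopes that the algorithm updates next. It also orders the optimal slopes, so that the projection cannot push an estimate in the wrong direction by more than a vanishing amount beyond its target. The proof gives no rate of convergence, and it makes no claim about slopes that are active only finitely often.

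## Appendix

### Proof of Lemma 1

Write $Q,F$ for the functions built from $v$, and $\tilde Q,\tilde F$ for those built from $\tilde v$. Adding constants to $V_v$ and $V_{\tilde v}$ affects neither claim, so we make both vanish at $y$. Then

$$Q(R,x)=\tilde Q(R,x)=F(R),$$

and $|Q-\tilde Q|\le\delta$ at every feasible pair whose post-decision level is within $1$ of $y$.

Take $R'\in\{R-1,R,R+1\}\cap[0,B]$ and $x'\in\mathcal X(R')$, and let $\lambda=1/B$. The pair $p=(1-\lambda)(R,x)+\lambda(R',x')$ is feasible, and its post-decision level is within $\lambda B=1$ of $y$. Using (A3) on the left and concavity on the right, we obtain

$$
\begin{aligned}
(1-\lambda)F(R)+\lambda F(R')&\ \ge\ Q(p)\ \ge\ \tilde Q(p)-\delta\ \ge\ (1-\lambda)F(R)+\lambda\tilde Q(R',x')-\delta,\\
(1-\lambda)\tilde F(R)+\lambda\tilde F(R')&\ \ge\ \tilde Q(p)\ \ge\ Q(p)-\delta\ \ge\ (1-\lambda)F(R)+\lambda Q(R',x')-\delta.
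\end{aligned}
$$

Maximize each right side over $x'$ and multiply by $B$. With $D=\tilde F-F$, this gives

$$D(R')\le B\delta,\qquad (B-1)D(R)+D(R')\ge-B\delta.$$

Now $D(R)=\tilde F(R)-\tilde Q(R,x)\ge0$, so the first inequality with $R'=R$ is (5). Since $0\le D(R)\le B\delta$, the two inequalities yield

$$-(B+B^2)\delta\le D(R')-D(R)\le B\delta.$$

Taking $R'=R\pm1$ proves (6). ∎

On an unevenly spaced grid, replace $\Delta F$ by a difference quotient and let $\lambda$ be the shortest spacing divided by the capacity. Only the constant in (6) changes.

### Proof of Lemma 2

Omit $t$ and $w$. We prove that $\limsup_n\bar v^n(r)\le v^*(r)$ by downward induction over the recurrent indices. Fix a recurrent $r$, and assume the bound for all larger recurrent indices, if there are any. Put

$$e_n=\bar v^n(r)-v^*(r),\qquad a_n=\bar\alpha^n(r),\qquad \xi_n=\xi^n(r),$$

with $\xi_n=0$ when $r$ is inactive. Let $\varepsilon>0$.

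If the projection raises slope $r$, it sets it equal to $\bar v^n(s)$ for an active $s>r$. For large $n$ this $s$ is recurrent, and so $\bar v^n(s)\le v^*(s)+\varepsilon\le v^*(r)+\varepsilon$. Otherwise $\bar v^n(r)\le z^n(r)$. Since the bias is eventually at most $\varepsilon$, we have for all large $n$

$$e_n\le\max\big\{\varepsilon,\ (1-a_n)e_{n-1}+a_n(\xi_n+\varepsilon)\big\}.\tag{8}$$

The tails $\tau_n=\sum_{m>n}a_m\xi_m$ tend to zero. Put $q_n=e_n+\tau_n-2\varepsilon$, and take $n$ so large that also $\tau_{n-1},\tau_n\le\varepsilon$. If $e_n\le\varepsilon$, then $q_n\le0$. If not, then (8) and $a_n\xi_n+\tau_n=\tau_{n-1}$ give

$$q_n\le(1-a_n)q_{n-1}+a_n(\tau_{n-1}-\varepsilon)\le(1-a_n)q_{n-1}.$$

In both cases the positive parts satisfy $q_n^+\le(1-a_n)q_{n-1}^+$. Since $\sum_n a_n=\infty$, it follows that $q_n^+\to0$, and hence $\limsup_n e_n\le2\varepsilon$. As $\varepsilon$ is arbitrary, the induction is complete.

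Steps 3 and 4 keep their form when all slopes and samples are negated and the order of the indices is reversed. The same argument therefore gives $\liminf_n\bar v^n(r)\ge v^*(r)$. ∎

### Proof of Theorem 1

For $t<T$, let

$$g_t^n(r)=\Delta F_{t+1}\big(v_{t+1}^*(W_{t+1}^n),r,W_{t+1}^n\big).$$

This is the sample slope that would be observed if the next period's slopes were exact. Define the noise and the bias by

$$\xi_t^n(r)=g_t^n(r)-v_t^*(r,W_t^n),\qquad \beta_t^n(r)=\hat v_{t+1}^n(r)-g_t^n(r).$$

The noise takes finitely many values, and (1) gives $\mathbb E[\xi_t^n(r)\mid\mathcal F_t^n]=0$. By (3), the finitely many series $\sum_n\bar\alpha_t^n(r,w)\xi_t^n(r)$ all converge almost surely. Fix a sample path on which they converge and (2) holds.

We show by backward induction on $t$ that $\bar v_t^n\to v_t^*$ at all recurrent pairs. For $t=T$, both sides are zero. Suppose that the claim holds for $t+1$, so that $\delta_{t+1}^n\to0$ by (4).

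At time $t+1$ of iteration $n$, the algorithm starts from level $y_t^n$, optimizes against $\bar v_{t+1}^{n-1}(W_{t+1}^n)$, and reaches the integer level $y_{t+1}^n$. We may therefore apply Lemma 1 with

$$R=y_t^n,\qquad x=x_{t+1}^n,\qquad v=\bar v_{t+1}^{n-1}(W_{t+1}^n),\qquad \tilde v=v_{t+1}^*(W_{t+1}^n).$$

It gives

$$\max_{r\in J(y_t^n)}|\beta_t^n(r)|\le2B^2\delta_{t+1}^n\longrightarrow0.$$

Lemma 2, applied to each $w$, now proves the claim for $t$. ∎

### Proof of Proposition 2

The definition of $F_t$ gives $|F_t(v,R,w)-F_t(\tilde v,R,w)|\le\|v-\tilde v\|_1$, so $H$ is continuous. If $L_{t+1}^k\to v_{t+1}^*$, then $(HL^k)_t\to v_t^*$, and the averaging recursion gives $L_t^k\to v_t^*$. By backward induction from $T$, these limits hold for all $t<T$, and likewise for $U^k$. Condition (7) now shows that the bias $(H\bar v^{n-1})_t-v_t^*$ tends to zero at the active pairs.

Each updated slope is a convex combination of old slopes and samples. By the same Lipschitz bound, the samples at time $t$ are uniformly bounded if the slopes at time $t+1$ are. Backward induction thus bounds all slopes and samples by a constant. Hence the noise $\hat v_{t+1}^n(r)-(H\bar v^{n-1})_t(r,W_t^n)$ is uniformly bounded, and it has mean zero given $\mathcal F_t^n$. The result follows from (3) and Lemma 2. ∎
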